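# Optimal Ensemble Enrichment in Langevin Dynamics: Iterated Logarithms and a Doubling Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble enrichment reduces the number of forward calls in affine invariant Langevin dynamics (ALDI) by starting with few particles and copying them during the run. Copies are correlated, so it is not clear that anything is saved if the output must be as good as an independent sample. This paper studies the work needed to bring the whole unlabelled ensemble within total variation distance $\varepsilon$ of $N$ independent posterior samples. First, every enrichment takes one more logarithm: the work per sample is of order $\ln N$ without enrichment, $\ln\ln N$ with one enrichment, $\ln\ln\ln N$ with two, and so on. Second, with an unrestricted number of enrichments, it is optimal to double the ensemble every $(\ln 2)/\lambda$ time units, where $\lambda$ is an affine invariant spectral gap. The work per sample is then $\frac1{2\lambda}\ln(8\kappa/\varepsilon)+o(1)$ as $N\to\infty$ and then $\varepsilon\to0$, with $\kappa$ explicit. The upper bounds hold for nonlinear and multimodal problems. Matching lower bounds over all deterministic copying schedules are proved for linear forward models.

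## 1 Introduction

Let an unknown $y\in\mathbb R^D$ be observed through a forward operator $\mathcal G$ with additive Gaussian noise of covariance $\Gamma$. Given data $\tilde\Delta$ and a prior density $\pi_{\rm prior}$, the posterior is
$$\mu_*(dy)\propto e^{-\Phi(y)}dy,\qquad \Phi(y)=\tfrac12|\Gamma^{-1/2}(\tilde\Delta-\mathcal G(y))|^2-\ln\pi_{\rm prior}(y).$$
Interacting Langevin samplers such as ALDI [10] call the forward model once per particle and time step. The method LIDL of Eigel, Gruhlke and Sommer [8] therefore runs ALDI with a small ensemble and enlarges it at chosen times. Its authors leave the choice of the times and batch sizes as an open problem [8, Section 6].

In their experiments, a run has converged when the distance from the ensemble to a posterior sample has the same law as the distance between two posterior samples. The strongest form of this criterion asks that no statistic of the ensemble distribution can tell it from an independent sample. This leads to the question studied here.

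> How much work does an enriched ensemble need in order to pass for $N$ independent posterior samples, and which enrichment schedule needs the least?

### 1.1 Related work

Covariance preconditioned Langevin samplers were developed in [9, 10]. Their mean-field limit on bounded time intervals is treated in [7, 20]. Tan and Chen prove geometric ergodicity of ALDI at a fixed ensemble size [18]. They also obtain mean-field rates governed by the gap $\lambda$ used below, and a time-uniform Wasserstein bound of order $N^{-1/2}$ for Gaussian targets [19]. These results do not give the dependence on $N$ of the joint total variation distance, and they keep the ensemble size fixed. For enrichment, [8] proves Wasserstein consistency in the linear case under additional assumptions, without a bound on the work.

The cost $N\ln N$ for independent chains is the cutoff phenomenon for product processes [4]. Gaussian fluctuations of slowly branching Ornstein–Uhlenbeck particles are studied in [1]. Variance-optimal allocation of particles over time is known for particle filters [16]. Enlarging a sample without access to the target is the sample amplification problem [2].

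Two proof ideas are borrowed. Lemma C.1(a) adapts the method of Han and Niles-Weed [14] for permutation mixtures, together with an estimate for symmetric polynomials of the type found in [11]. In Section A.4, two diffusions are compared by switching from one to the other after a short time. This is the bi-coupling idea of Ren and Wang [17], which builds on [5].

### 1.2 Contribution

- We show that one explicit number $\theta$, computed from the schedule, determines the total variation error of the interacting system to first order. This holds for a broad class of schedules and for nonconvex potentials (Theorem 4.1).
- With $L\ge1$ enrichments, the work $\frac N{2\lambda}(\ln_{L+1}N+O(1))$ suffices, where $\ln_j$ is the $j$-fold iterated logarithm. In the linear case this is optimal, uniformly in $L$ (Theorem 4.3).
- We identify the optimal schedule and its cost, including the additive constant (Theorem 4.4). Optimality is proved among all deterministic copying schedules in the linear case, and among regular schedules (Definition 3.2) in general.

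## 2 Methodology

### 2.1 The particle propagator

For particles $y_1,\dots,y_B$ with $B\ge D+2$, put $m=\frac1B\sum_i y_i$ and $C=\frac1B\sum_i(y_i-m)(y_i-m)^\top$. ALDI is the system
$$dy_i=-C\nabla\Phi(y_i)\,dt+\frac{D+1}{B}(y_i-m)\,dt+\sqrt{2C}\,dW_i. \tag{2.1}$$
The initial particles are drawn independently from a law $\mu_0$. A run that explodes or whose covariance degenerates counts as a failure, and the upper bounds below include this possibility.

**Assumption 2.1.** The potential $\Phi$ is smooth, has bounded Hessian, and satisfies $\langle\nabla\Phi(y),y\rangle\ge c|y|^2-K$ for some $c,K>0$. Moreover, $\mathrm{KL}(\mu_0|\mu_*)<\infty$.

This assumption holds throughout. By affine invariance [10], we take $\mu_*$ to have mean $0$ and covariance $I$. The letters $c,K$ denote changing positive constants that depend only on $\Phi$ and $\mu_0$, unless stated otherwise. Total variation is normalized so that $\mathrm{TV}\le1$.

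### 2.2 Spectral quantities

Let $\mathcal L=\Delta-\nabla\Phi\cdot\nabla$ on $L^2(\mu_*)$.

**Lemma 2.2.** The measure $\mu_*$ satisfies a logarithmic Sobolev inequality. The operator $-\mathcal L$ has an orthonormal eigenbasis $\phi_0=1,\phi_1,\dots$ with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ after the trivial one. For some $t_*$ we have $\|\phi_j\|_4\le e^{\lambda_jt_*}$ for all $j$. The function $\Theta(t)=\sum_{j\ge1}e^{-\lambda_jt}$ satisfies
$$\Theta(t)\le Kt^{-D}\quad(t\le1),\qquad \Theta(t)\le Ke^{-\lambda_1t}\quad(t\ge1).$$

*Proof.* A lower Hessian bound and the drift condition of Assumption 2.1 imply the logarithmic Sobolev inequality [6]. Hypercontractivity [3, Chapter 5] gives the $L^4$ bound. The operator $-\mathcal L$ is unitarily equivalent to
$$-\Delta+\tfrac14|\nabla\Phi|^2-\tfrac12\Delta\Phi\ \ge\ -\Delta+c|y|^2-K.$$
By the min–max principle its spectrum is discrete and $\lambda_j\ge cj^{1/D}-K$. The bounds on $\Theta$ follow. ∎

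Write $\lambda=\lambda_1$ and let $r$ be its multiplicity. Define
$$F_r(\theta)=\mathbb P\Big(\frac r{1+\theta}<\chi^2_r\le r\Big)=\kappa_r\theta+O(\theta^2),\qquad \kappa_r=\frac{(r/2)^{r/2}e^{-r/2}}{\Gamma(r/2)},$$
where $\Gamma(\cdot)$ is the gamma function.

The *linear case* means that $\mathcal G$ is linear, the prior is a nondegenerate Gaussian, $\mu_0$ is the prior, and the prior and posterior means differ. Then $\lambda=1$ and $r=D$.

## 3 Ensemble enrichment

Slicing, diffusion propagation and random kicks [8, Section 3.1] all add perturbed copies of randomly selected particles. The perturbation vanishes with the step size $\Delta t$. We work in continuous time, where these schemes reduce to copying.

**Definition 3.1 (Schedule).** A schedule consists of deterministic times $0=t_0<\dots<t_L<t_{L+1}=T$ and sizes $D+2\le B_0<\dots<B_L=N$. On $[t_\ell,t_{\ell+1})$ the ensemble has size $B(t)=B_\ell$ and follows (2.1). For $\ell\ge1$, write $B_\ell=q_\ell B_{\ell-1}+s_\ell$ with $0\le s_\ell<B_{\ell-1}$. At time $t_\ell$, every particle is replaced by $q_\ell$ copies, and a uniformly chosen set of $s_\ell$ particles receives one further copy each.

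Put $b_0=B_0$, $b_\ell=B_\ell-B_{\ell-1}$, $k_\ell=B_\ell/B_{\ell-1}$ and $u_\ell=T-t_\ell$. The *work* and the *error* of a schedule are
$$\mathrm{FC}=\int_0^TB(t)\,dt=\sum_{\ell=0}^Lb_\ell u_\ell,\qquad \mathrm{err}=\mathrm{TV}(\rho,\mu_*^{\otimes N}),$$
where $\rho$ is the law of the final ensemble after a uniformly random relabelling. A discretization makes about $\mathrm{FC}/\Delta t$ forward calls. The error equals the total variation distance between the laws of the two empirical measures. In particular, it bounds the distance between the laws of the diagnostics $\mathrm{EP}_T$ and $\mathrm{PP}$ of [8, Section 5].

Let $\mathrm{FC}_L(N,\varepsilon)$ be the infimum of the work over schedules with at most $L$ enrichments, at least $N$ final particles and $\mathrm{err}\le\varepsilon$. We allow $L=\infty$.

The correlation left by copying is measured by
$$\theta=\sum_{\ell=1}^Lw_\ell e^{-2\lambda u_\ell},\qquad w_\ell=\frac N{B_{\ell-1}}-\frac N{B_\ell}=k_\ell\frac{Nb_\ell}{B_\ell^2}.$$
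Random selection adds further noise. To account for it, we use
$$\theta^{(U)}=\sum_{\ell\ge1:\,u_\ell<U}\max(k_\ell,2)\,\frac{Nb_\ell}{B_\ell^2}\,e^{-2\lambda u_\ell},\qquad U>0 .$$

**Definition 3.2 (Regular schedules).** Let $K_0$ be the burn-in constant of Proposition A.1. A sequence of schedules with $N\to\infty$ and $L\ge1$ is *regular* if:

1. all $k_\ell$ are integers and $N/B_0\le(\ln N)^{O(1)}$;
2. $K_0\ln N\le t_1\le N$ and $u_1=O(\ln\ln N)$;
3. the stage lengths $t_{\ell+1}-t_\ell$ are bounded away from zero.

## 4 Theoretical foundations

### 4.1 The error of a schedule

**Theorem 4.1 (Error formula).** There are $\gamma,\vartheta_0>0$ such that, along every regular sequence,
$$\mathrm{err}\ge F_r(\theta)-o(1),\qquad\text{and}\qquad \mathrm{err}\le\kappa_r\theta+K\theta^{1+\gamma}+o(1)\quad\text{if }\theta\le\vartheta_0 .$$

The proof is given in Appendix A. The next result makes no regularity assumption.

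**Theorem 4.2 (Necessary conditions).** In the linear case there is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, every sequence of schedules with $N\to\infty$ and $\mathrm{err}\le\varepsilon$ satisfies:

(a) $T\ge c\ln N$ and $\theta\le K\varepsilon\le1$ for large $N$;

(b) $\limsup\theta^{(U)}\le\varepsilon/\kappa_D+K\varepsilon^{3/2}$ for every $U$, with $K$ independent of $U$.

The proof is given in Appendix B.

### 4.2 A limited number of enrichments

Set $\ln_0N=N$, $\ln_{j+1}N=\max(1,\ln(\ln_jN))$ and $\ln^*N=\min\{j:\ln_jN=1\}$.

**Theorem 4.3 (One logarithm per enrichment).** Fix $\varepsilon\in(0,1)$. The following hold for all sufficiently large $N$, simultaneously for all $L\ge1$, with $K$ allowed to depend on $\varepsilon$.

(a) $\mathrm{FC}_0(N,\varepsilon)\le KN\ln N$ and $\mathrm{FC}_L(N,\varepsilon)\le\frac N{2\lambda}(\ln_{L+1}N+K)$.

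(b) In the linear case with $\varepsilon\le\varepsilon_0$, $\mathrm{FC}_0(N,\varepsilon)\ge cN\ln N$ and $\mathrm{FC}_L(N,\varepsilon)\ge\frac N2(\ln_{L+1}N-K)$.

In particular, in the setting of (b), work $O(N)$ is attainable if and only if $L\ge\ln^*N-O(1)$.

*Proof.* (a) The bound on $\mathrm{FC}_0$ is Proposition A.1. For the other bound we may assume $L\le\ln^*N$. Fix $\vartheta\le\min(\vartheta_0,1)$ so small that $\theta\le\vartheta$ gives $\limsup\mathrm{err}<\varepsilon$ in Theorem 4.1. For $1\le\ell\le L$ define
$$R_\ell=2^{L-\ell+1}\,2^{\lceil\log_2(\ln_\ell N)\rceil},\qquad u_\ell=\frac1{2\lambda}\ln\frac{2^{L-\ell+1}R_\ell}{\vartheta}.$$
Round $N$ up to a multiple $N'$ of $R_1\le(\ln N)^2$. Take $B_{\ell-1}=N'/R_\ell$, $B_L=N'$ and $t_1=K_0\ln N'$.

These schedules are regular for every choice of $L=L(N)$, and $\theta\le\sum_\ell R_\ell e^{-2\lambda u_\ell}\le\vartheta$. For $0\le\ell<L$ we have $u_\ell\le K(L-\ell)\ln_{\ell+1}N$ and $R_{\ell+1}\ge2^{L-\ell}\ln_{\ell+1}N$. Hence
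$$\frac{\mathrm{FC}}{N'}\le u_L+\sum_{\ell=0}^{L-1}\frac{u_\ell}{R_{\ell+1}}\le\frac1{2\lambda}\ln_{L+1}N+K .$$

(b) The bound on $\mathrm{FC}_0$ follows from $T\ge c\ln N$. By monotonicity of the claimed bounds, it suffices to consider exactly $N$ final particles and exactly $L\ge1$ enrichments. Put $a=\mathrm{FC}/N$. Since $\theta\le1$,
$$N/B_{\ell-1}=1+\sum_{j\ge\ell}w_j\le2e^{2u_\ell}. \tag{4.1}$$
Also $B_{\ell-1}u_{\ell-1}\le\mathrm{FC}$. Thus $x_\ell=\max(u_\ell,a,1)$ satisfies $x_{\ell-1}\le2x_\ell e^{2x_\ell}$. For a large fixed $K$, we obtain $Kx_{\ell-1}\le e^{Kx_\ell}$ and $Kx_0\ge\ln N$. Induction gives $Kx_{L-1}\ge\ln_LN$.

Counting only the last two stages and using (4.1),
$$a\ge u_L+\tfrac12e^{-2u_L}(u_{L-1}-u_L)\ge\tfrac12\ln u_{L-1}-1 .$$
It follows that $a\ge\frac12\ln x_{L-1}-1\ge\frac12\ln_{L+1}N-K$. ∎

### 4.3 The optimal schedule

The *doubling schedule* with parameter $\vartheta\in(0,1)$ has $L=\lceil2\log_2\ln N\rceil$ enrichments, with $N$ rounded up to a multiple of $2^L$.

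1. Run $2^{-L}N$ particles for time $K_0\ln N$.
2. Double the ensemble $L$ times, at intervals of length $(\ln2)/\lambda$.
3. Run the full ensemble for time $u_L=\frac1{2\lambda}\ln(2/\vartheta)$.

**Theorem 4.4 (Doubling is optimal).** Let $\varepsilon$ be sufficiently small.

(a) A doubling schedule with $\vartheta=\varepsilon/\kappa_r-O(\varepsilon^{1+\gamma})$ has $\mathrm{err}\le\varepsilon$ for large $N$, and shows that
$$\limsup_{N\to\infty}\frac{\mathrm{FC}_\infty(N,\varepsilon)}N\le\frac1{2\lambda}\ln\frac{8\kappa_r}\varepsilon+K\varepsilon^\gamma .$$

(b) In the linear case,
$$\liminf_{N\to\infty}\frac{\mathrm{FC}_\infty(N,\varepsilon)}N\ge\frac12\ln\frac{8\kappa_D}\varepsilon-K\sqrt\varepsilon .$$

(c) For general $\Phi$, every regular sequence with $\mathrm{err}\le\varepsilon$ has $\liminf\mathrm{FC}/N\ge\frac1{2\lambda}\ln(8\kappa_r/\varepsilon)-K\varepsilon$.

The lower bounds rest on a deterministic allocation inequality.

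**Lemma 4.5.** Suppose a sequence of schedules has $T\to\infty$ and $\limsup\theta^{(U)}\le\vartheta$ for every $U$. Then $\liminf\mathrm{FC}/N\ge\frac1{2\lambda}\ln(8/\vartheta)$.

*Proof of Theorem 4.4.* Doubling schedules are regular and have $w_\ell=2^{L-\ell}$. Therefore
$$\theta=e^{-2\lambda u_L}\sum_{i=0}^{L-1}2^{-i}\le\vartheta,\qquad \frac{\mathrm{FC}}N\to u_L+\frac{\ln2}\lambda=\frac1{2\lambda}\ln\frac8\vartheta .$$
Theorem 4.1 gives (a). Theorem 4.2 and Lemma 4.5 give (b). For (c), integer factors imply $\theta^{(U)}\le\theta$, and Theorem 4.1 gives $\limsup\theta\le\varepsilon/\kappa_r+K\varepsilon^2$. Lemma 4.5 applies again. ∎

*Proof of Lemma 4.5.* Passing to a subsequence, assume $\mathrm{FC}/N\le a$ for a fixed $a$. Take $U>a$, and let $j$ be the first index with $u_j<U$. Eventually $j\ge1$. Put $p_\ell=b_\ell/N$, $\beta_\ell=B_\ell/N$ and $\beta=\beta_{j-1}\le a/U$.

Summing the identity $\beta_\ell\ln\beta_\ell-\beta_{\ell-1}\ln\beta_{\ell-1}=p_\ell\ln\beta_\ell+p_\ell\frac{\ln k_\ell}{k_\ell-1}$ gives
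$$-\sum_{\ell\ge j}p_\ell\ln\beta_\ell=\sum_{\ell\ge j}p_\ell\frac{\ln k_\ell}{k_\ell-1}+\beta\ln\beta .$$
Using $e^x\ge1+x$ in each term, we obtain
$$\frac{\theta^{(U)}}\vartheta=\sum_{\ell\ge j}p_\ell\frac{\max(k_\ell,2)}{\vartheta\beta_\ell^2}e^{-2\lambda u_\ell}\ge(1-\beta)(1-\ln\vartheta)+\sum_{\ell\ge j}p_\ell G(k_\ell)+2\beta\ln\beta-2\lambda\frac{\mathrm{FC}}N,$$
where
$$G(k)=\ln\max(k,2)+\frac{2\ln k}{k-1}. \tag{4.2}$$
The function $G$ decreases on $(1,2]$. On $(2,\infty)$ its derivative has the sign of $k-k^{-1}-2\ln k>0$. Hence $G\ge G(2)=\ln8$. Take the limit along the sequence, and then let $U\to\infty$. ∎

**Remark 4.6.** Linear work does not require exact knowledge of $\lambda$. Any doubling interval $\tau>(\ln2)/(2\lambda)$ gives $\theta\le e^{-2\lambda u_L}/(1-2e^{-2\lambda\tau})$ and $\mathrm{FC}/N\to u_L+\tau$.

## 5 Examples

For a linear problem with $D=2$ we have $\kappa_2=1/e$. At $\varepsilon=0.01$, the leading terms of Theorem 4.4 prescribe doubling every $0.69$ time units and a final stage of length $2.15$. The limiting work is about $2.84$ time units per sample.

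The function (4.2) shows why the factor two is best. Large factors create many close relatives, while factors below two require a random selection, which adds noise. In the linear case, the proof of Lemma 4.5 gives the following lower bounds on the extra work per sample when all enrichments use the factor $k$.

| $k$ | $\downarrow1$ | $3/2$ | $2$ | $3$ | $4$ | $8$ |
|---|---|---|---|---|---|---|
| $\frac12(G(k)-\ln8)$ | 0.307 | 0.118 | 0 | 0.059 | 0.116 | 0.297 |

Gaussian mixtures with a common covariance satisfy Assumption 2.1. The upper bounds therefore cover the multimodal example of [8, Section 5.1], although $\lambda$ is small when the modes are well separated.

## 6 Conclusion and outlook

Enrichment removes the factor $\ln N$ from the work of ALDI, even when the output must be close to an independent sample in total variation. Two directions remain open.

- **Larger classes of schedules.** For nonlinear models, optimality is proved only among regular schedules. All lower bounds concern copying at deterministic times. They do not cover adaptive rules, learned transport maps or other uses of the forward model.
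- **Discretization and dimension.** The results concern continuous time and fixed $D$. The bias from a positive step size and the dependence of the remainders on $D$ are not estimated.

## A Proof of Theorem 4.1

### A.1 Roadmap of the proof

Put $n=B_0$, so that $N=n^{1+o(1)}$. Start two auxiliary systems from $\mu_*^{\otimes n}$ just before $t_1$, and enrich both according to the schedule. The first follows (2.1). In the second, the *free system*, each particle follows
$$dz_i=-\nabla\Phi(z_i)\,dt+\sqrt2\,dW_i .$$
Let $\rho^{\rm eq}$ and $\rho^{\rm free}$ be their randomly relabelled final laws. Then
$$\Big|\mathrm{err}-\underbrace{\mathrm{TV}(\rho^{\rm free},\mu_*^{\otimes N})}_{\rm(II)}\Big|\le\underbrace{\mathrm{TV}(\rho,\rho^{\rm eq})}_{\rm(I)}+\underbrace{\mathrm{TV}(\rho^{\rm eq},\rho^{\rm free})}_{\rm(III)} .$$
We show that (I) and (III) tend to zero and that (II) obeys the stated bounds.

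Both (I) and (III) use truncations of ALDI. Let $A=A(m,C)$ be smooth, positive definite and equal to $I$ outside a compact set. The diffusion
$$dy_i=\big(-A\nabla\Phi(y_i)+\operatorname{div}_iA\big)dt+\sqrt{2A}\,dW_i \tag{A.1}$$
is nonexplosive and reversible for $\mu_*^{\otimes B}$, with Dirichlet form $\sum_i\int\nabla_if\cdot A\nabla_if\,d\mu_*^{\otimes B}$. Since $\operatorname{div}_iC=\frac{D+1}B(y_i-m)$, it agrees with ALDI on any open set where $A=C$.

### A.2 Bounding (I)

**Proposition A.1.** There is $K_0$ such that ALDI with $n$ particles, started from $\mu_0^{\otimes n}$, satisfies $\mathrm{TV}(\mathrm{Law}(Y_t),\mu_*^{\otimes n})\to0$ as $n\to\infty$, uniformly in $K_0\ln n\le t\le n^2$.

*Proof.* Put $H=\mathrm{KL}(\mu_0|\mu_*)$. The density of $\mu_*$ is at most a constant times that of some $\mathcal N(0,\sigma^2I)$. For independent samples from this Gaussian, $\sum_i|y_i|^2/\sigma^2$ is $\chi^2_{nD}$, and $\det(nC/\sigma^2)$ is a product of independent $\chi^2_{n-1},\dots,\chi^2_{n-D}$ variables. Chernoff's bound therefore gives, for a large fixed $R$ and all large $n$,
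$$\mu_*^{\otimes n}\big((m,C)\notin\mathcal K\big)\le e^{-n(H+2)},\qquad \mathcal K=\{|m|^2+\operatorname{tr}C\le R,\ \det C\ge1/R\}.$$

Choose a smooth function $g(m,C)\in[0,1]$ that vanishes near $\mathcal K$ and equals $1$ outside a compact subset $\mathcal K'$ of $\{C\succ0\}$. Choose $A\succeq cI$ in (A.1) with $A=C$ near $\mathcal K'$, and call the generator $\mathcal L_A$. On $\mathcal K'$ we have $\sum_i|y_i|^2\le Kn$, and the chain rule gives $|\mathcal L_Ag|\le K\mathbf 1_{\mathcal K^c}$ uniformly in $n$. By Dynkin's formula, the stationary process (A.1) reaches $\{g=1\}$ by time $t$ with probability at most $(1+Kt)e^{-n(H+2)}$.

By the law of large numbers, $d\mu_0^{\otimes n}/d\mu_*^{\otimes n}\le e^{n(H+1)}$ on a set of $\mu_0^{\otimes n}$-probability $1-o(1)$. Started from $\mu_0^{\otimes n}$, the process (A.1) therefore agrees with ALDI up to time $n^2$ with probability $1-o(1)$. By the tensorized logarithmic Sobolev inequality, its relative entropy at time $t$ is at most $nHe^{-ct}$. Pinsker's inequality finishes the proof. ∎

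Markov kernels contract total variation, so (I) tends to zero.

### A.3 Bounding (II)

Index the ancestral lines of the final particles by $p=1,\dots,N$. Each $z_p(t)$ has law $\mu_*$. The lines form $n$ independent, identically distributed families of size $N/n$. Exactly $w_\ell$ lines separate from a given line at time $t_\ell$. For such a pair and $t\ge t_\ell$,
$$\mathbb E\,\phi_j(z_p(t))\phi_{j'}(z_q(t))=\delta_{jj'}e^{-2\lambda_j(t-t_\ell)} . \tag{A.2}$$
For $j\ge1$, put $\theta_j=\sum_\ell w_\ell e^{-2\lambda_ju_\ell}$ and $S_j(t)=N^{-1/2}\sum_p\phi_j(z_p(t))$. The variable $S_j(t)$ is a sum of $n$ independent centred terms whose fourth moments add up to at most $N^2n^{-3}\|\phi_j\|_4^4$. Note that $N^2n^{-3}\to0$.

*Lower bound.* By (A.2), the vector $(S_j(T))_{j\le r}$ has covariance $(1+\theta)I$. Lyapunov's central limit theorem, applied to the test $\sum_{j\le r}S_j(T)^2\le r$, gives $\mathrm{(II)}\ge F_r(\theta)-o(1)$.

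*Upper bound.* Let $\theta$ be small. Since $w_L\ge1$, we have $e^{-2\lambda_ju_L}\le\theta_j$, so $u_L$ is large. With $\gamma=\min(\frac12,\lambda_{r+1}/\lambda-1)$,
$$\sum_{j>r}\theta_j\le\theta\sum_{j>r}e^{-2(\lambda_j-\lambda)u_L}\le K\theta^{1+\gamma}. \tag{A.3}$$
Given the positions $x_p=z_p(t_L)$, the final particles are independent, with $\mu_*$-densities $1+h_p$, where $h_p=\sum_{j\ge1}e^{-\lambda_ju_L}\phi_j(x_p)\phi_j$. In the notation of Lemma C.1, $\rho^{\rm free}$ has density $\mathbb E\Lambda$, and
$$\alpha=\sum_{j\ge1}e^{-2\lambda_ju_L}\Big(S_j(t_L)^2+\frac1N\sum_p\phi_j(x_p)^2\Big). \tag{A.4}$$
At time $t_L$ we have $\mathbb ES_j^2=1+\theta_je^{2\lambda_ju_L}\le2\theta_je^{2\lambda_ju_L}$ and $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2+\|\phi_j\|_4^4$. Minkowski's inequality, Lemma 2.2 and (A.3) give
$$(\mathbb E\alpha^2)^{1/2}\le4\sum_j\theta_j+2\Theta(2u_L-2t_*)\le K\theta .$$
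Moreover, $\mathbb E\Lambda_1=0$, and (A.2) gives
$$\mathbb E\Lambda_2=\sum_j\theta_jU_j,\qquad U_j=\frac1{N-1}\sum_{i<i'}\phi_j(y_i)\phi_j(y_{i'}) .$$
Under $\mu_*^{\otimes N}$ we have $\|U_j\|_2\le1$, and $\sum_{j\le r}U_j$ converges in law to $\frac12(\chi_r^2-r)$. Lemma C.1(a) and (A.3) now yield
$$\mathrm{(II)}=\tfrac12\|\mathbb E\Lambda-1\|_1\le\tfrac\theta4\,\mathbb E|\chi_r^2-r|+K\theta^{1+\gamma}+o(1).$$
Since $\mathbb E|\chi_r^2-r|=4\kappa_r$, this is the required bound.

### A.4 Bounding (III)

Set
$$\eta=\frac1{2D+2},\qquad\delta^2=n^{-1+\eta},\qquad s=n^{-2\eta}.$$
Write $\Xi(Y)=(m,C-I)$. Take a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Use (A.1) with
$$A=I+\chi(|\Xi|/\delta)(C-I),\qquad\text{so that}\quad\|A-I\|\le\min(|\Xi|,\delta).$$
For a fixed ensemble size $B\ge n$, let $Q_t$ be its semigroup and $P_t$ the free semigroup.

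*Step 1: smoothing, uniformly in $B$.* On $\{|\Xi|\le\delta\}$ we have $\sum_i(|y_i|^2+|\nabla\Phi(y_i)|^2)\le KB$, and the derivative of $Y\mapsto\Xi$ has norm at most $KB^{-1/2}$. The first and second derivatives of $A$ in $\Xi$ are bounded by $K$ and $K/\delta$. Also
$$\operatorname{div}_iA=B^{-1}\big(f_0(\Xi)+f_1(\Xi)y_i\big),$$
where $f_0,f_1$ are bounded by $K$, are $K/\delta$-Lipschitz, and vanish for $|\Xi|\ge\delta$. Since $\delta B\ge1$, the full drift and the full diffusion matrix on $\mathbb R^{DB}$ are $K$-Lipschitz, the latter in Hilbert–Schmidt norm. In addition, $2A\succeq I$.

Under these conditions, Wang's dimension-free inequality [21, Theorem 1.1] states that
$$Q_t\ln f(Y)\le\ln Q_tf(Y')+\frac{K|Y-Y'|^2}{2(1-e^{-Kt})}$$
for bounded $f\ge1$. The variational formula for entropy and Pinsker's inequality give
$$\mathrm{TV}\big(Q_t(Y,\cdot),Q_t(Y',\cdot)\big)\le K\min(t,1)^{-1/2}|Y-Y'| . \tag{A.5}$$

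*Step 2: the truncation is rarely active.* Couple the truncated system $Y$ and the free system $Z$ with the same initial values and Brownian motions. The quantity $d_t=|Y_t-Z_t|^2/B(t)$ does not jump at enrichments, because the factors are integers. Averaged over $p$, the squared drift and diffusion coefficients of $y_p-z_p$ are at most
$$K\big(d_t+\min(|\Xi(Y_t)|,\delta)^2+n^{-2}\big). \tag{A.6}$$
We also have $\min(|\Xi(Y_t)|,1)^2\le K\big(d_t+\min(|\Xi(Z_t)|,1)^2\big)$.

Apply Itô's formula to the empirical average of a polynomial of degree at most two in the free system. After centring, the initial value, the drift and the martingale are averages of $n$ independent centred family contributions. Doob's inequality gives
$$\mathbb E\sup_{t_1\le t\le T}\min(|\Xi(Z_t)|,1)^2\le K(1+u_1)^2/n .$$
Doob's inequality along each ancestral line, (A.6) and Gronwall's lemma then give
$$\mathbb E\sup_{t_1\le t\le T}\min(|\Xi(Y_t)|,1)^2\le Ke^{K(1+u_1)^2}/n=n^{-1+o(1)} .$$
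Hence $|\Xi(Y_t)|<\delta/2$ throughout, with probability at least $1-n^{-\eta+o(1)}$. On this event the truncated system is ALDI.

*Step 3: one stage.* Let $\nu$ be the randomly relabelled law of the free system just after $t_\ell$, and put $\tau=t_{\ell+1}-t_\ell$. Then
$$\mathrm{TV}(\nu Q_\tau,\nu P_\tau)\le\mathrm{TV}(\nu Q_sQ_{\tau-s},\nu P_sQ_{\tau-s})+\mathrm{TV}(\nu P_sQ_{\tau-s},\nu P_sP_{\tau-s}).$$
By (A.6), a synchronous coupling from a common point has $\mathbb E|Y_s-Z_s|^2\le KN\delta^2s=n^{-\eta+o(1)}$. By (A.5), the first term is at most $n^{-\eta/2+o(1)}$.

For the second term, use convexity of entropy, Lemma C.1(b), and the analogue of (A.4) with running time $s$. They give
$$\mathrm{KL}(\nu P_s|\mu_*^{\otimes B_\ell})\le(1+\ln N)(N/n+1)\,\Theta(2s)\le n^{2\eta D+o(1)} .$$
Since $\delta^2n^{2\eta D}=n^{-\eta}$, Lemma C.2 bounds the second term by $n^{-\eta/2+o(1)}$ as well.

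*Step 4: all stages.* Both dynamics and the enrichments act as Markov kernels on unlabelled ensembles. Replace $Q$ by $P$ one stage at a time, starting with the earliest. There are $O(\ln\ln N)$ stages, so Steps 2 and 3 give $\mathrm{(III)}\le n^{-\eta/2+o(1)}$. This proves Theorem 4.1. ∎

## B Proof of Theorem 4.2

### B.1 The mean given the centred particles

In normalized coordinates, $\mu_*=\mathcal N(0,I)$ and $\mu_0=\mathcal N(\bar m,\Gamma_0)$ with $\bar m\ne0$. We have $\Gamma_0\succeq I$, because the prior covariance dominates the posterior covariance. For quadratic potentials, (2.1) has a global solution with $C\succ0$ whenever $C\succ0$ initially [10, Proposition 4.4]. Copying preserves this property.

Put $e_i=y_i-m$. Between enrichments, Itô's formula gives
$$dm=-Cm\,dt+\sqrt{2C/B}\,d\bar W,\qquad d\bar W=B^{-1/2}\sum_idW_i,$$
$$dC=\big(2(1+D/B)C-2C^2\big)dt+\sqrt{2/B}\;C^{1/2}(d\mathsf W+d\mathsf W^\top)C^{1/2}, \tag{B.1}$$
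where $\mathsf W$ is a $D\times D$ matrix of independent Brownian motions. If $S$ is the set selected at $t_\ell$, then $m$ and $C$ jump by
$$J_\ell=\frac1{B_\ell}\sum_{i\in S}e_i\qquad\text{and}\qquad\frac1{B_\ell}\sum_{i\in S}(e_ie_i^\top-C)-J_\ell J_\ell^\top . \tag{B.2}$$

The $e_i$ solve a closed system driven by the centred noises $dW_i-B^{-1}\sum_jdW_j$. Let $\mathcal C$ be the $\sigma$-field generated by their paths and the selections. Then $\mathcal C$, $m_0$ and $\bar W$ are independent.

Let $M_t$ be the propagator of $\dot x=-Cx$ from time $t$ to time $T$. Given $\mathcal C$, the vector $\sqrt N\,m_T$ is Gaussian. Since $\partial_t(M_tM_t^\top)=2M_tC_tM_t^\top$, its covariance is
$$V=\frac N{B_0}M_0\Gamma_0M_0^\top+\int_0^T\frac{2N}{B(t)}M_tC_tM_t^\top dt\ \succeq\ I+\sum_{\ell\ge1}w_\ell M_{t_\ell}M_{t_\ell}^\top . \tag{B.3}$$

### B.2 Proof of part (a)

By (B.1), the drift of $\operatorname{tr}C$ is at most $4\operatorname{tr}C-\frac2D(\operatorname{tr}C)^2\le8D-4\operatorname{tr}C$. By (B.2), the jumps of $C$ have negative semidefinite conditional mean. So $e^{4t}(\operatorname{tr}C_t-2D)$ is a supermartingale. Consequently,
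$$\sup_t\mathbb E\operatorname{tr}C_t\le K,\qquad \sup_{(T-U)_+\le t\le T}\operatorname{tr}C_t=O_{\mathbb P}(1)\quad\text{for fixed }U. \tag{B.4}$$

Next consider
$$H_t=(\det C_t)^{1/(2D)}\exp\int_0^t\big(\operatorname{tr}C_{t'}/D-1\big)dt' .$$
Between enrichments, (B.1) gives $d(H^D)=H^D\sqrt{2/B}\,\operatorname{tr}d\mathsf W$. The function $\det^{1/(2D)}$ is concave and increasing on positive definite matrices. Hence $H$ is a positive supermartingale, also across enrichments. By Liouville's formula,
$$(\det M_t)^{1/D}=e^{-(T-t)}\,\frac{H_t}{H_T}\Big(\frac{\det C_T}{\det C_t}\Big)^{1/(2D)} .$$
Take $\varepsilon_0\le1/100$. For large $N$, the bound $\mathrm{err}\le\varepsilon$ implies $\mathbb P(\det C_T<\frac12)\le\frac1{50}$. Markov's inequality for $H_T/H_t$ and $\operatorname{tr}C_t$ then shows, for every $t$,
$$\mathbb P\big((\det M_t)^{1/D}\ge ce^{-(T-t)}\big)\ge\tfrac34 . \tag{B.5}$$

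*The bound on $\theta$.* Give the index $\ell$ the weight $w_\ell e^{-2u_\ell}$. By Markov's inequality, with probability at least $\frac12$, the indices for which the event in (B.5) holds at $t_\ell$ carry weight at least $\theta/2$. In that case (B.3) and the arithmetic–geometric mean inequality give $\|V\|-1\ge c\theta$.

Anderson's inequality [15] says that shifting a centred Gaussian cannot increase the mass of a centred ball. Together with $V\succeq I$, it gives
$$\mathbb P(N|m_T|^2\le D\mid\mathcal C)\le\mathbb P(\chi_D^2\le D)-c\min(\|V\|-1,1).$$
For an independent sample, $N|m|^2$ is $\chi^2_D$. Thus $\varepsilon\ge c\min(\theta,1)$, and $\theta\le K\varepsilon\le1$ if $\varepsilon_0$ is small.

*The bound on $T$.* Reverse the signs of $m_0-\bar m$, of the initial $e_i$, and of all Brownian motions. This preserves the law, leaves the path of $C$ unchanged, and reverses the sign of $m_T-M_0\bar m$. Given the path of $C$, we therefore have $|m_T|\ge|M_0\bar m|$ with probability at least $\frac12$.

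Since $\|M_0\|\le1$, the least singular value of $M_0$ is at least $\det M_0$. By (B.5), $\mathbb P(|m_T|\ge ce^{-DT})\ge\frac38$. On the other hand, $\mathrm{err}\le\varepsilon$ gives $\mathbb P(\sqrt N|m_T|\ge K)\le\frac1{50}$. Hence $T\ge\frac1{2D}\ln N-K$.

### B.3 Proof of part (b)

Fix $U\ge1$ and work on $[T-U,T]$. By part (a) and (4.1), $B(t)\ge\frac12e^{-2U}N$ there. In this section, sums run over $u_\ell<U$. Terms $o(1)$ and $O_{\mathbb P}(\cdot)$ may depend on $U$, but $K$ does not.

*Step 1: localization.* Let $R_t$ be the diameter of the ensemble, which does not jump. Define
$$\mathcal A=\{\|C_T-I\|\le N^{-1/4},\ R_T\le\ln N\},$$
$$\tau=\inf\{t\ge T-U:\ \|C_t-I\|>N^{-1/5}\text{ or }R_t>(\ln N)^2\},$$
with $\inf\emptyset=\infty$. An independent sample lies in $\mathcal A$ with probability $1-o(1)$. We claim that
$$\mathbb P(\mathcal A\cap\{\tau\le T\})\to0. \tag{B.6}$$

The difference of two ancestral lines solves a linear equation with matrix $\frac{D+1}BI-C$, driven by the integrals $\int\sqrt{2C}\,dW$ along those lines. Condition on the selections. By (B.4), the exponential martingale inequality and a union bound, these integrals are uniformly $O_{\mathbb P}(\sqrt{\ln N})$. Gronwall's lemma, applied backwards from $T$, gives $\sup_tR_t\le O_{\mathbb P}(1)(R_T+\sqrt{\ln N})$.

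Now write $C_t=C_{T-U}+\int_{T-U}^t2C(I-C)\,dt'+E_t$, and stop when $R_t$ exceeds $(\ln N)^2$. Use (B.1), (B.2) and $\sum_\ell s_\ell\le N$. The martingale part of $E$ has second moment $N^{-1+o(1)}$, and the rest has expected variation $N^{-1+o(1)}$. Thus the stopped process satisfies $\sup_t\|E_t\|=O_{\mathbb P}(N^{-1/3})$. On $\mathcal A$, a second backward application of Gronwall's lemma, with (B.4), gives $\sup_t\|C_t-I\|=O_{\mathbb P}(N^{-1/4})$. This proves (B.6).

*Step 2: the selection noise.* Put
$$w_\ell'=\frac{Ns_\ell(B_{\ell-1}-s_\ell)}{B_\ell^2B_{\ell-1}},\qquad h_\ell=w'_\ell e^{-2u_\ell},\qquad h=\sum_\ell h_\ell .$$
We have $w'_\ell\le w_\ell$, so $h\le\theta\le K\varepsilon$. If $k_\ell<2$, then $s_\ell=b_\ell$ and $w_\ell'=(2-k_\ell)Nb_\ell/B_\ell^2$. In all cases, therefore,
$$w_\ell+w_\ell'\ge\max(k_\ell,2)\,Nb_\ell/B_\ell^2 . \tag{B.7}$$

Let $\Psi_t$ be the propagator of $\dot x=-Cx$ from $T-U$ to $t$. Up to time $\tau$, we have $\Psi_t=e^{-(t-T+U)}(I+o(1))$ uniformly. The event $\{t_\ell\le\tau\}$ is determined before the selection at $t_\ell$. On this event set $X_\ell=\sqrt Ne^{-U}\Psi_{t_\ell}^{-1}J_\ell$. Otherwise let $X_\ell$ be an independent $\mathcal N(0,h_\ell I)$ vector.

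The $X_\ell$ are martingale differences. The variance formula for sampling without replacement shows that their conditional covariances are $h_\ell(I+o(1))$.

Their conditional fourth moments are at most $Kh_\ell^2+o(1)h_\ell$. To see this, replace $S$ by its complement if necessary, so that its size is $s'=\min(s_\ell,B_{\ell-1}-s_\ell)$. Expectations of convex functions of the sum do not decrease when the sampling is done with replacement [13, Theorem 4]. Applying this to each coordinate gives
$$\mathbb E\Big|\sum_{i\in S}e_i\Big|^4\le K\big(s'^2+s'(\ln N)^4\big),$$
which is the stated bound after scaling.

Let $X=\sum_\ell X_\ell$, and condition on the past up to $T-U$. Rosenthal's inequality [12, Theorem 2.12] bounds the fourth moment of a martingale by the squared sum of the conditional variances plus the sum of the fourth moments. Hence
$$\mathbb EX=0,\qquad\mathbb EXX^\top=hI+o(1),\qquad\mathbb E|X|^4\le Kh^2+o(1). \tag{B.8}$$

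*Step 3: the test.* Put $\zeta=e^{-U}\sqrt Nm_{T-U}$ and
$$v=\int_{T-U}^T\frac{2N}{B(t)}e^{-2(T-t)}dt=1-e^{-2U}+\sum_\ell w_\ell(e^{-2u_\ell}-e^{-2U})\in[\tfrac12,2].$$
Given $\mathcal C$ and $m_{T-U}$, and on $\{\tau>T\}$, the vector $\sqrt Nm_T$ is Gaussian with mean $(I+o(1))(\zeta+X)$ and covariance $vI+o(1)$. Let $\psi(x,v)=\mathbb P(|\mathcal N(x,vI)|^2\le D)$. By (B.6),
$$\mathbb P(\mathcal A,\ N|m_T|^2\le D)\le\mathbb E\,\psi(\zeta+X,v)+o(1).$$
The first three derivatives of $\psi(\cdot,v)$ are bounded by $K$. Compare $X$ with $\mathcal N(0,hI)$ by Taylor's formula and (B.8), and then use Anderson's inequality:
$$\mathbb E\,\psi(\zeta+X,v)\le\mathbb E\,\psi(\zeta,v+h)+Kh^{3/2}+o(1)\le\psi(0,v+h)+K\varepsilon^{3/2}+o(1).$$
For an independent sample, the same test event has probability $\psi(0,1)-o(1)$. Hence $\psi(0,1)-\psi(0,v+h)\le\varepsilon+K\varepsilon^{3/2}+o(1)$. The expansion of $F_D$ gives
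$$v+h\le1+\varepsilon/\kappa_D+K\varepsilon^{3/2}+o(1).$$
Finally, for any $U'\le U/2$, (B.7) gives $v+h\ge1-e^{-2U}+(1-e^{-U})\theta^{(U')}$. Let $N\to\infty$, and then $U\to\infty$ with $U'$ fixed. ∎

## C Two general estimates

**Lemma C.1 (Compare [14]).** Let $\mu$ be a probability measure, and let $1+h_1,\dots,1+h_N$ be probability densities in $L^2(\mu)$. Put
$$\Lambda(y)=\frac1{N!}\sum_{\sigma\in S_N}\prod_{i=1}^N\big(1+h_{\sigma(i)}(y_i)\big),\qquad \alpha=\frac1N\Big\|\sum_ph_p\Big\|_2^2+\frac1N\sum_p\|h_p\|_2^2 .$$
Let $\Lambda_k$ collect the terms of $\Lambda$ with exactly $k$ factors $h$. Then, with a universal constant $K$:

(a) $\|\Lambda-1-\Lambda_1-\Lambda_2\|_{L^1(\mu^{\otimes N})}\le K\alpha^{3/2}$;

(b) $\int\Lambda\ln\Lambda\,d\mu^{\otimes N}\le\alpha(1+\ln N)$.

*Proof.* (a) Let $E_k=\sum_{|S|=k}\mathrm{Sym}\bigotimes_{p\in S}h_p$, where Sym averages over orderings. Then $\Lambda_k=\binom Nk^{-1}\sum_{|I|=k}E_k(y_I)$. Terms with different index sets $I$ are orthogonal, because the $h_p$ are centred.

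Let $z$ be a circular complex Gaussian vector with $\mathbb Ez_p\bar z_q=\langle h_p,h_q\rangle$, and let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial. Wick's formula gives
$$\|\Lambda_k\|_2^2=\binom Nk^{-1}\|E_k\|_2^2=\binom Nk^{-1}\frac{\mathbb E|\mathsf e_k(z)|^2}{k!}.$$
Put $Q=|\sum_pz_p|^2+\sum_p|z_p|^2$. From $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ we get
$$\Big|\prod_p(1+wz_p)\Big|\le\exp\big(|w|\sqrt Q+|w|^2Q/2\big).$$
Cauchy's estimate on the circle $|w|^2=k/Q$ yields $|\mathsf e_k(z)|^2\le(e^3Q/k)^k$. Minkowski's inequality gives $\mathbb EQ^k\le k!(N\alpha)^k$. Since $\binom Nk\ge(N/k)^k$, we conclude that $\|\Lambda_k\|_2^2\le(e^3\alpha)^k$.

If $e^3\alpha\le\frac12$, sum this over $k\ge3$. Otherwise the left side of (a) is at most $2+\|\Lambda_1\|_2+\|\Lambda_2\|_2\le K\alpha^{3/2}$.

(b) Use the chain rule for relative entropy. By convexity, revealing $\sigma(1),\dots,\sigma(i-1)$ can only increase the $i$-th term. The conditional density of $y_i$ is then $1$ plus the average of $h_p$ over a uniform set of $j=N-i+1$ indices. Its expected $\chi^2$ divergence from $\mu$ is at most
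$$\frac1{N^2}\Big\|\sum_ph_p\Big\|_2^2+\frac1{jN}\sum_p\|h_p\|_2^2\le\frac\alpha j .$$
Use $\mathrm{KL}\le\chi^2$ and sum over $j$. ∎

**Lemma C.2 (Compare [5]).** Let $P_t$ and $Q_t$ be the semigroups of (A.1) with matrices $I$ and $A$, where $\|A-I\|\le\delta\le\frac12$. For every law $\nu$ and every $t\ge0$,
$$\mathrm{TV}(\nu P_t,\nu Q_t)\le2\delta\,\mathrm{KL}(\nu|\mu_*^{\otimes B})^{1/2}.$$

*Proof.* All space integrals are with respect to $\mu_*^{\otimes B}$, and $A$ acts blockwise. By truncation, assume that $\nu$ has a density $f$ bounded above and away from zero. For $|\varphi|\le1$, put $f_s=P_sf$ and $g_s=Q_{t-s}\varphi$. For $0<s<t$ these are bounded elements of the common form domain and are differentiable in $L^2$. Therefore
$$\frac d{ds}\int f_sg_s=\int\nabla f_s\cdot(A-I)\nabla g_s,$$
$$\frac d{ds}\int f_sg_s^2=2\int f_s\nabla g_s\cdot A\nabla g_s+2\int g_s\nabla f_s\cdot(A-I)\nabla g_s .$$
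Entropy dissipation gives $\int_0^t\!\int|\nabla f_s|^2/f_s\,ds\le\mathrm{KL}(\nu|\mu_*^{\otimes B})$. Put $x=\delta\,\mathrm{KL}(\nu|\mu_*^{\otimes B})^{1/2}$ and $J=\int_0^t\!\int f_s|\nabla g_s|^2ds<\infty$.

Integrating the second identity and using Cauchy–Schwarz gives $J\le1+2x\sqrt J$, so $\sqrt J\le1+2x$. The first identity then gives
$$\Big|\int\varphi\,(P_tf-Q_tf)\Big|\le x(1+2x).$$
Hence $\mathrm{TV}(\nu P_t,\nu Q_t)\le\min\big(1,\tfrac12x(1+2x)\big)\le2x$. ∎
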